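# Sharp Batch-Size Bounds for Sample-Based EVaR Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Lai proposed a sample-based value iteration for entropic value-at-risk (EVaR). Its convergence guarantee requires the number $n$ of sampled transitions per update to tend to infinity, and they asked how $n$ should scale. We determine the worst-case bias of the limit when $n$ is fixed and every update uses a fresh batch. Let costs lie in $[0,1]$, let $H=1/(1-\gamma)$ be the effective horizon, and let $\alpha\in(0,1)$ be the confidence level. Apart from an interpolation error that vanishes with the mesh, the worst bias over all Markov decision processes is within a factor $e$ of the bias caused by a single random transition. For fixed $\alpha$ and large $n$, it equals $(1+o(1))\gamma H\sqrt{(1-\alpha)/(2\pi\alpha n)}$, uniformly in $\gamma$. Since that iteration is known not to compute EVaR, we also treat the corrected EVaR operator. For fixed $\alpha$, its worst bias as a fraction of $H$, over all models and discount factors, is $(1+o(1))\ln(1/\alpha)/\ln n$. The same sharp rate holds for the true EVaR suboptimality of policies computed by fixed-batch entropic value iteration. Thus, for an error that is a given fraction of $H$, the batch size need not grow with the horizon or with the numbers of states and actions. Examples show that it must grow with the horizon if one batch is reused, or if the Kullback–Leibler budget is renewed at every step.

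## I. Introduction

Risk-sensitive reinforcement learning evaluates a policy in a Markov decision process (MDP) by a risk measure of its discounted cost. Two standard choices are conditional value-at-risk (CVaR) [1] and entropic value-at-risk (EVaR) [2]. Each is a worst-case expectation against an adversary who has one perturbation budget for the entire trajectory. Dynamic programs for these measures therefore carry the remaining budget, or confidence level, as an extra state variable [3], [4].

Ni and Lai [5] proposed such a program for EVaR. For an unknown transition kernel, their Algorithm 3 replaces the kernel by the empirical law of a batch of samples. A CVaR algorithm of this kind appears in [6]. The inner maximization is nonlinear in the kernel, so each update is biased. Theorem 4 of [5] removes the bias by letting the batch size diverge, and the conclusion of [5] asks how this size should scale with the model and the error tolerance.

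Hau et al. [7] later showed that the decomposition in [5] does not evaluate EVaR, and gave a corrected one. They also showed that confidence-level recursions can be inexact for policy optimization. Optimal EVaR policies can instead be computed from a family of entropic recursions [8]. The question about batch size arises for all three methods, and we answer it for each.

The closest earlier result concerns one stage. Levy et al. [9] proved that mini-batch CVaR has bias $O((\alpha n)^{-1/2})$ times the cost range, and that Bernoulli costs attain this order. In an MDP the range is $H$, and the usual contraction argument multiplies the error by $H$ again. An error $\delta H$ would then call for batches growing like $H^2$. For rectangular robust MDPs, the bias has been handled by multilevel estimators [10] or large batches [11]. In [12], [13], a fixed batch is used to define a new nested risk measure. Sample complexity results such as [14], [15] count all samples, whereas our question concerns the size of one update.

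We show that, for confidence-level recursions, the bias does not accumulate over time. For the operator of [5], a batch of size $\lceil(1-\alpha)/(4\alpha\delta^2)\rceil$ gives bias at most $\delta\gamma H$ in every MDP, before interpolation. As $\delta\to0$ with $\alpha$ fixed, the best possible constant in place of $1/4$ is $1/(2\pi)$. For the corrected operator, the smallest batch that gives bias at most $\delta H$ in all MDPs has size $\alpha^{-(1+o(1))/\delta}$. The same rate governs the true EVaR of the policy computed by fixed-batch entropic recursions. Our lower bounds come from models with one random transition. The main work is to prove that, to leading order, no other model is worse. To our knowledge, bounds of this horizon-free kind were not known for these operators.

The proofs let an adversary who sees only batches imitate one who knows the kernel. The sampling noise at each step is charged to the budget spent at that step, and the total budget is finite. We borrow Lindeberg's replacement method and the size-biasing change of measure familiar from [16]. The EVaR bound is related in spirit to the exponential sample size required by importance sampling [17].

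Section II fixes notation and Section III defines the operators. Sections IV and V state the bounds. Section VI constructs the examples, and Section VII concludes. The remaining proofs are in the appendices.

## II. Preliminaries

An MDP is a tuple $(\mathcal X,\mathcal A,C,P,\gamma,x_0)$. The state space is finite or countable, the action space is finite, and each $P(\cdot|x,a)$ has finite support. We assume $C(x,a)\in[0,1]$ and $\gamma\in(0,1)$. Other bounded costs reduce to this case by an affine change. For $\alpha\in(0,1)$, put
$$H=\frac1{1-\gamma},\qquad \ell=\ln\frac1\alpha,\qquad Z=\sum_{t\ge0}\gamma^tC(x_t,a_t).$$

We write $\nu(f)$ for the mean of $f$ under a law $\nu$, and $\nu(G(\cdot,f))$ for $\sum_{x'}\nu(x')G(x',f(x'))$. The Kullback–Leibler divergence is $D_{KL}$. By [2], for a bounded $Z$ under a law $\mathbb P$,
$$\mathrm{EVaR}_\alpha(Z)=\inf_{\beta>0}\frac{\ln\mathbb E e^{\beta Z}+\ell}{\beta}=\sup\{\mathbb E_{\mathbb Q}Z:\ D_{KL}(\mathbb Q\|\mathbb P)\le\ell\}.\tag{1}$$
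We will also use the elementary bound
$$D_{KL}(\mathrm{Ber}(\theta)\|\mathrm{Ber}(p))\le\theta\ln(1/p),\qquad 0<p\le\theta\le1.\tag{2}$$

## III. Fixed-Batch Bellman Operators

Given $(x,a)$, let $\nu$ be the empirical law of $n$ independent draws from $P(\cdot|x,a)$. Let $\mathbb E_\nu$ denote expectation over this batch. For $n=\infty$, set $\nu=P(\cdot|x,a)$.

At level $y$, the operator of [5] maximizes over densities $\xi$ with $D_{KL}(\xi\nu\|\nu)\le-\ln y$, and moves to the level $y\xi(x')$. As noted in [7], it is defined only when $y\xi\le1$, and we adopt this reading. That constraint implies the divergence constraint, so the operator coincides with the CVaR operator of [4]. Substituting $G(x,y)=yV(x,y)$ and $f=y\xi$ gives the following form.

**Definition 1.** *For $y\in[0,1]$, let*
$$\mathbf T_n[G](x,y)=\min_a\Big\{yC(x,a)+\gamma\,\mathbb E_\nu\max_{f:\mathcal X\to[0,1],\ \nu(f)=y}\nu(G(\cdot,f))\Big\}.\tag{3}$$

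The corrected decomposition of [7, Theorem 4.2] is simplest in terms of the budget $r=-\ln y$.

**Definition 2.** *Call a law $q$ and a function $\rho:\mathcal X\to[0,\infty)$ feasible for $(\nu,r)$ if $D_{KL}(q\|\nu)+q(\rho)\le r$. For $r\ge0$, let*
$$\mathbf S_n[W](x,r)=\min_a\Big\{C(x,a)+\gamma\,\mathbb E_\nu\sup_{(q,\rho)\text{ feasible}}q(W(\cdot,\rho))\Big\}.\tag{4}$$

Let $\mathcal G$ consist of the functions that vanish at $y=0$ and are concave, nondecreasing and $H$-Lipschitz in $y$. Let $\mathcal W$ consist of the $[0,H]$-valued functions that are concave in $r$.

**Lemma 1.** *For $1\le n\le\infty$:*

1. *$\mathbf T_n$ and $\mathbf S_n$ are monotone $\gamma$-contractions of $\mathcal G$ and $\mathcal W$, respectively, in the supremum norm.*
2. *Their fixed points $G_n$ and $W_n$ satisfy $G_n\le G_\infty$ and $W_n\le W_\infty$.*
3. *If there is only one action, then $W_\infty(x_0,\ell)=\mathrm{EVaR}_\alpha(Z)$.*

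*Proof.* See Appendix A. □

Put $V_n(x,y)=G_n(x,y)/y$. Then $V_\infty$ is the fixed point $V^*$ of [4], [5]. With one action it is the CVaR of $Z$ [3], [7]. The next lemma identifies the limit of the sample-based algorithm.

**Lemma 2.** *Let $\mathcal X$ be finite. Run Algorithm 3 of [5] with a fresh batch of size $n$ at every update, on a grid of mesh $\Delta$ containing $0,\alpha,1$. Use deterministic step sizes $\lambda_k\in[0,1]$ with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Then $\min_aQ_k(x_0,\alpha,a)$ converges almost surely to a constant $\hat V_n$, and*
$$0\le V_n(x_0,\alpha)-\hat V_n\le\frac{\gamma H^2\Delta}{4\alpha}.$$

*Proof.* See Appendix A. □

One batch serves all grid points, so refining the grid does not enlarge the batch. The error that remains after refinement is $V_\infty-V_n$.

## IV. Batch Size for the Ni–Lai Iteration

Define the normalized worst-case bias and the bias of one coin flip by
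$$B_n(\alpha,\gamma)=\sup_{\text{MDPs}}\frac{V_\infty(x_0,\alpha)-V_n(x_0,\alpha)}{\gamma H},\qquad b_n(\alpha)=\frac1\alpha\,\mathbb E\Big(\alpha-\frac{\mathrm{Bin}(n,\alpha)}n\Big)^+.$$
The supremum is over all MDPs with discount factor $\gamma$.

**Theorem 1.** *For all $n\ge1$ and $\alpha,\gamma\in(0,1)$,*
$$b_n(\alpha)\le B_n(\alpha,\gamma)\le\min\Big\{1-\alpha,\ \frac12\sqrt{\frac{1-\alpha}{\alpha n}}\Big\}\le e\,b_n(\alpha).\tag{5}$$
*For fixed $\alpha$, uniformly in $\gamma$,*
$$\lim_{n\to\infty}\sqrt n\,B_n(\alpha,\gamma)=\lim_{n\to\infty}\sqrt n\,b_n(\alpha)=\sqrt{\frac{1-\alpha}{2\pi\alpha}}.\tag{6}$$

*Proof.* Example 1 gives the first inequality. The rest is proved in Appendix B. □

Hence the smallest $n$ with $B_n\le\delta$ is asymptotic to $(1-\alpha)/(2\pi\alpha\delta^2)$ as $\delta\to0$. The horizon drops out because the confidence level is a martingale in $[0,1]$. Its total variance is at most $\alpha(1-\alpha)$, however long it runs.

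## V. Batch Size for EVaR Evaluation and Optimization

An EVaR adversary may use unbounded densities, and a batch can miss the transitions that matter most. The rate is much slower, but the relative bias is still bounded independently of the horizon.

**Theorem 2.** *Fix $\alpha\in(0,1)$. There are $n_0$ and a sequence $\varepsilon_n=O(\ln\ln n/\ln^2n)$, both depending only on $\alpha$, such that for all $n\ge n_0$ and $\gamma\in(0,1)$,*
$$\gamma H\Big(\frac{\ell}{\ln n}-\varepsilon_n\Big)\le\sup_{\text{MDPs}}\big[W_\infty(x_0,\ell)-W_n(x_0,\ell)\big]\le H\Big(\frac{\ell}{\ln n}+\varepsilon_n\Big).\tag{7}$$

*Proof.* Example 2 gives the lower bound. Appendix C proves the upper bound through the explicit inequality (17). □

By Lemma 1, this settles the bias of (4) for evaluating a policy. With several actions, $W_\infty$ need not equal the optimal EVaR [7]. We therefore turn to the problem posed in [5],
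$$J^*=\inf_\mu\mathrm{EVaR}_\alpha(Z\mid x_0,\mu),$$
where $\mu$ ranges over all history-dependent policies. For $\beta>0$, consider the fixed-batch version of the recursion in [8]:
$$v_t(x)=\min_a\Big\{C(x,a)+\frac1{\beta\gamma^t}\,\mathbb E_\nu\ln\nu\big(e^{\beta\gamma^{t+1}v_{t+1}}\big)\Big\}.\tag{8}$$
The right side is a monotone $\gamma$-contraction on $[0,H]$-valued functions of $(t,x)$. Let $v^\beta$ be its fixed point, let $\mu^\beta$ be a Markov policy choosing minimizing actions, and put $J_n=\inf_{\beta>0}\{v_0^\beta(x_0)+\ell/\beta\}$.

**Theorem 3.** *The quantities $n_0,\varepsilon_n$ in Theorem 2 can be chosen so that the following holds for $n\ge n_0$. In every MDP, if $v_0^\beta(x_0)+\ell/\beta\le J_n+\zeta$, then*
$$\mathrm{EVaR}_\alpha(Z\mid x_0,\mu^\beta)-J^*\le H\Big(\frac\ell{\ln n}+\varepsilon_n\Big)+\zeta.\tag{9}$$
*For each such $n$ and each $\gamma$, there is a four-state MDP in which the left side is at least $\gamma H(\ell/\ln n-\varepsilon_n)$ for every $\beta$.*

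*Proof.* See Appendix D and Example 2. □

## VI. Examples

The first two examples give the lower bounds. Let $M(p)$ be the following chain. The state $x_0$ has cost $0$. With probability $p$ it moves to an absorbing *bad* state of cost $1$, and otherwise to an absorbing state of cost $0$.

**Example 1.** In $M(p)$, equation (3) gives $G_n(x_0,y)=\gamma H\,\mathbb E_\nu\min\{y,\nu(\text{bad})\}$. For $p=y=\alpha$, we obtain $V_\infty-V_n=\gamma H\,b_n(\alpha)$. This is the Bernoulli example of [9].

**Example 2.** Take $p=1/(n\ln^2n)$, with $n$ large enough that $\theta=\ell/\ln(1/p)$ lies in $[p,1]$. By (2), the adversary can give the bad state probability $\theta$, so $W_\infty(x_0,\ell)\ge\gamma H\theta$. A batch contains the bad state with probability at most $np$, so $W_n(x_0,\ell)\le\gamma Hnp$. The lower bound in (7) follows, since
$$\theta-2np=\frac\ell{\ln n}-O\Big(\frac{\ln\ln n}{\ln^2n}\Big).$$

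Now add an action at $x_0$ that moves surely to an absorbing state of cost $2np$. For every $\beta$, recursion (8) values the old action at no more than $\gamma Hnp$, and the new one at $2\gamma Hnp$. Thus $\mu^\beta$ chooses the old action. Its EVaR exceeds $J^*$ by at least $\gamma H(\theta-2np)$.

The next two examples show that independence of the horizon is not a general feature of sampled Bellman operators. Let $M'(p)$ be the two-state chain in which $x_0$ has cost $0$, moves to the bad state with probability $p$, and otherwise stays at $x_0$.

**Example 3 (one reused batch).** Take $p=1/H$ and $\gamma\ge1/2$. Both $V_\infty$ and $W_\infty$ at $x_0$ are at least $\mathbb EZ=\gamma H/(1+\gamma)\ge H/3$. Suppose one batch is drawn and reused in all updates. With probability at least $1-n/H$ it omits the bad state, and the limiting value at $x_0$ is then $0$.

**Example 4 (a renewed budget).** Consider the rectangular recursion
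$$v(x)=C(x)+\gamma\,\mathbb E_\nu\max\{q(v):D_{KL}(q\|\nu)\le\ell\}$$
on $M'(H^{-2})$, with $\ell$ fixed and $H\to\infty$. For $n=\infty$, (2) lets the adversary use the bad-state probability $\theta=\ell/(2\ln H)$ at every step. Hence
$$v(x_0)\ge H\frac{\gamma\theta H}{1+\gamma\theta H}=(1-o(1))H.$$
For finite $n$, we have $v(x_0)\le\gamma(nH^{-2}\cdot H+v(x_0))$, so $v(x_0)\le n$. The bias is therefore $(1-o(1))H$ whenever $n=o(H)$.

## VII. Conclusion

We have found the worst-case bias of fixed-batch updates, with its leading constant, for the iteration of Ni and Lai, for the corrected EVaR iteration, and for entropic EVaR optimization. With fresh batches, the worst relative error is asymptotically that of one random transition. For relative error $\delta$ and fixed $\alpha$, the first method needs batches of order $\delta^{-2}$, and the other two need batches exponential in $1/\delta$.

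The results concern the limits of these plug-in iterations. They do not bound the number of updates needed to approach the limit, and the lower bounds do not apply to other estimators. The exact value of $B_n(\alpha,\gamma)$ for general finite $n$ remains open.

## Appendix A: Proofs of Lemmas 1 and 2

We use two operations.

*Adjustment.* Let $f:\mathcal X\to[0,1]$ have mean $\nu(f)=y$, and let $z\in[0,1]$. Put $\tilde f=zf/y$ if $z<y$, put $\tilde f=1-(1-z)(1-f)/(1-y)$ if $z>y$, and put $\tilde f=f$ otherwise. Then $\tilde f$ takes values in $[0,1]$, the difference $\tilde f-f$ has constant sign, and
$$\nu(\tilde f)=z,\qquad \nu(|\tilde f-f|)=|z-y|.\tag{10}$$

*Mixing.* Let $\pi_i$ be finitely many probability weights, and let $\nu=\sum\pi_i\nu_i$. Given functions $f_i$, put $f=\sum\pi_i\nu_if_i/\nu$ on the support of $\nu$. Then $\nu(f)=\sum\pi_i\nu_i(f_i)$, and concavity gives
$$\nu(G(\cdot,f))\ge\sum\pi_i\nu_i(G(\cdot,f_i)),\qquad G\in\mathcal G.$$
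Similarly, let $(q_i,\rho_i)$ be feasible for $(\nu_i,r_i)$, and put $q=\sum\pi_iq_i$ and $\rho=\sum\pi_iq_i\rho_i/q$. Joint convexity of $D_{KL}$ makes $(q,\rho)$ feasible for $(\nu,\sum\pi_ir_i)$. For $W\in\mathcal W$, concavity gives $q(W(\cdot,\rho))\ge\sum\pi_iq_i(W(\cdot,\rho_i))$.

*Proof of Lemma 1.* Both operators are monotone and turn a shift by $c$ into a shift by $\gamma c$. They are therefore $\gamma$-contractions. Mixing with equal $\nu_i$ shows that the inner optima are concave in $y$ and $r$. Expectations and minima preserve concavity. By adjustment, the inner maximum in (3) is nondecreasing and $H$-Lipschitz. Since $1+\gamma H=H$, the closed classes $\mathcal G$ and $\mathcal W$ are preserved.

Next let $i$ range over the possible batches, so that $\sum\pi_i\nu_i=P(\cdot|x,a)$. Mixing gives $\mathbf T_n\le\mathbf T_\infty$ and $\mathbf S_n\le\mathbf S_\infty$ on these classes. Iteration proves part 2.

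For part 3, a law on paths is specified by its first-step law $q$ and its continuation laws. By the chain rule, its divergence is $D_{KL}(q\|P(\cdot|x))$ plus the $q$-mean of the continuation divergences. Hence the supremum in (1), as a function of the initial state and the budget, is a bounded fixed point of $\mathbf S_\infty$. By contraction it equals $W_\infty$. □

*Proof of Lemma 2.* Let $\mathcal I$ denote linear interpolation on the grid. In the variables $\tilde Q=yQ$, the algorithm is
$$\tilde Q_{k+1}(x,y,a)=(1-\lambda_k)\tilde Q_k(x,y,a)+\lambda_k\Big[yC(x,a)+\gamma\max_{f}\nu_k\big(\mathcal I[\min_{a'}\tilde Q_k](\cdot,f)\big)\Big],$$
with $f$ constrained as in (3). The conditional mean of the bracket is a fixed $\gamma$-contraction of $\tilde Q_k$ in the maximum norm. The centered noise is bounded by $2\|\tilde Q_k\|_\infty$.

Theorem 3 of [18] applies to a maximum-norm contraction with the stated step sizes and with conditionally centered noise of variance $O(1+\|\tilde Q_k\|_\infty^2)$. It gives almost sure convergence to the fixed point. Thus $\min_a\tilde Q_k$ converges on the grid to the fixed point $\hat G$ of $\mathbf T_n\mathcal I$.

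Functions $G\in\mathcal G$ are concave with slopes in $[0,H]$, so $0\le G-\mathcal IG\le H\Delta/4$. It follows that $\hat G\le G_n$ and
$$\|G_n-\hat G\|_\infty\le\gamma H\Delta/4+\gamma\|G_n-\hat G\|_\infty.$$
Rearranging and dividing by $\alpha$ proves the lemma. □

## Appendix B: Proof of Theorem 1

**Step 1: a coupling.** We construct one trajectory carrying three levels, with $y_0=z_0=u_0=\alpha$. The level $y_t$ belongs to the exact operator and $z_t$ to the batch operator. The auxiliary level $u_t$ may be any real number. Let $\mathcal F_t$ denote the history before batch $t$. At time $t$:

1. Choose a minimizing action $a_t$ in $\mathbf T_n[G_n](x_t,z_t)$. Write $C_t=C(x_t,a_t)$ and $P_t=P(\cdot|x_t,a_t)$.
2. For this action, choose an inner maximizer $f_t$ in $\mathbf T_\infty[G_\infty](x_t,y_t)$. Thus $P_t(f_t)=y_t$.
3. Draw a batch $\nu_t$ from $P_t$. By rules given below, choose $g_t:\mathcal X\to\mathbb R$ with $\nu_t(g_t)=u_t$, and $h_t:\mathcal X\to[0,1]$ with $\nu_t(h_t)=z_t$.
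4. Draw $x_{t+1}\sim\nu_t$, and set $(y_{t+1},u_{t+1},z_{t+1})=(f_t,g_t,h_t)(x_{t+1})$.

Given $\mathcal F_t$, the state $x_{t+1}$ has law $P_t$. All three levels are martingales, and
$$G_\infty(x_t,y_t)\le y_tC_t+\gamma\,\mathbb E[G_\infty(x_{t+1},y_{t+1})|\mathcal F_t],$$
$$G_n(x_t,z_t)\ge z_tC_t+\gamma\,\mathbb E[G_n(x_{t+1},z_{t+1})|\mathcal F_t].$$
Iterate both inequalities and subtract. Since $C_t\in[0,1]$ and $\mathbb E(y_t-z_t)=0$,
$$G_\infty(x_0,\alpha)-G_n(x_0,\alpha)\le\frac12\sum_{t\ge1}\gamma^t\,\mathbb E|y_t-z_t|.\tag{11}$$
Put $v_t=\mathrm{Var}_{P_t}(f_t)$. Because $y_t$ is a martingale in $[0,1]$,
$$\sum_{j<t}\mathbb Ev_j=\mathbb Ey_t^2-\alpha^2\le\alpha(1-\alpha).\tag{12}$$

**Step 2: the constraint $z_t\in[0,1]$ costs nothing.** Define the projection onto $[0,1]$ and the distance to it:
$$c(u)=u-(u-1)^++(-u)^+,\qquad d(u)=(u-1)^++(-u)^+.$$
Obtain $h_t$ by adjusting $c\circ g_t$ to have $\nu_t$-mean $z_t$.

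The difference $\nu_t(c\circ g_t)-c(u_t)$ is the difference of two nonnegative Jensen gaps, those of $(-u)^+$ and $(u-1)^+$. Their sum is $\nu_t(d\circ g_t)-d(u_t)$. By (10),
$$\nu_t(|h_t-c\circ g_t|)=|z_t-\nu_t(c\circ g_t)|\le|z_t-c(u_t)|+\nu_t(d\circ g_t)-d(u_t).$$
Induction gives $\mathbb E|z_t-c(u_t)|\le\mathbb Ed(u_t)$. For $y\in[0,1]$ we have $|u-y|=d(u)+|c(u)-y|$. Therefore $\mathbb E|z_t-y_t|\le\mathbb E|u_t-y_t|$. By (11), every rule for $g_t$ yields
$$\frac{V_\infty(x_0,\alpha)-V_n(x_0,\alpha)}{\gamma H}\le\frac1{2\alpha}\sup_t\mathbb E|u_t-y_t|.\tag{13}$$

**Step 3: proof of (5).** First take $g_t\equiv\alpha$. Since $(y-\alpha)^+\le(1-\alpha)y$ on $[0,1]$, we get $\mathbb E|u_t-y_t|\le2\alpha(1-\alpha)$.

Next take $g_t=f_t+u_t-\nu_t(f_t)$. The martingale $u_t-y_t$ then has increments $y_t-\nu_t(f_t)$, of conditional variance $v_t/n$. By (12), $\mathbb E(u_t-y_t)^2\le\alpha(1-\alpha)/n$. Substituting these two choices into (13) gives the middle inequality of (5).

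For the last inequality, there are three cases. If $\alpha<1/n$, then $b_n=(1-\alpha)^n\ge(1-\alpha)/e$. If $\alpha>1-1/n$, then $b_n=\alpha^{n-1}(1-\alpha)\ge(1-\alpha)/e$. Otherwise $X=\mathrm{Bin}(n,\alpha)-n\alpha$ has variance $s^2\ge1/2$ and satisfies $\mathbb EX^4\le3s^4+s^2\le5s^4$. Hölder's inequality gives $\mathbb E|X|\ge s^3/(\mathbb EX^4)^{1/2}\ge s/\sqrt5$. The claim follows from $b_n=\mathbb E|X|/(2n\alpha)$ and $\sqrt5<e$.

**Step 4: proof of (6).** Fix $\eta\in(0,1)$ and put $\sigma(y)=\sqrt{y(1-y)+\eta}$. We now distribute the discrepancy in proportion to $\sigma$:
$$g_t=f_t+\big(u_t-\nu_t(f_t)\big)\frac{\sigma\circ f_t}{\nu_t(\sigma\circ f_t)}.$$
Let $D_t=\sqrt n(u_t-y_t)$, and let $\psi(D,s)=\mathbb E|D+sN|$, where $N$ is standard normal with density $\phi$. The function $\psi$ is positively homogeneous, nondecreasing in $s$, and at least $|D|$. With $b=D/s$, its second derivatives are
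$$\psi_{DD}=2\phi(b)/s,\qquad\psi_{Ds}=-2b\phi(b)/s,\qquad\psi_{ss}=2b^2\phi(b)/s.$$
Hence all its second and third derivatives are bounded on $s\ge\sqrt\eta$.

Condition on $\mathcal F_t$, and let $F_1,\dots,F_n$ be the values of $f_t$ on the batch. By homogeneity, averaging over $x_{t+1}\sim\nu_t$ gives
$$\mathbb E\,\psi(D_{t+1},\sigma(y_{t+1}))=\mathbb E\,\psi\Big(D_t+\sum_i\frac{y_t-F_i}{\sqrt n},\ m+\sum_i\frac{\sigma(F_i)-m}n\Big),$$
where $m=\mathbb E\sigma(F_1)$. Denote the $i$-th pair of summands by $(A_i,A_i')$. These pairs are independent and centered. Since $\sigma$ is $1/(2\sqrt\eta)$-Lipschitz,
$$|A_i|\le n^{-1/2},\qquad|A_i'|\le n^{-1},\qquad\mathbb EA_i^2=\frac{v_t}n,\qquad\mathbb E(A_i')^2\le\frac{v_t}{4\eta n^2}.$$

Replace the pairs one at a time by $(\sqrt{v_t/n}\,N_i,0)$, with independent standard normals $N_i$. For each replacement, expand $\psi$ to second order about the point where that pair is zero. The second argument always stays at least $\sqrt\eta$. The linear terms have mean zero and the $\psi_{DD}$ terms agree. The other quadratic terms and both third-order remainders have expectation at most $c_\eta v_tn^{-3/2}$ in total absolute value, where $c_\eta$ depends only on $\eta$.

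After all replacements, the expectation is $\psi(D_t,\sqrt{m^2+v_t})$. Also $m^2\le\mathbb E\sigma(F_1)^2=\sigma(y_t)^2-v_t$. Thus
$$\mathbb E[\psi(D_{t+1},\sigma(y_{t+1}))|\mathcal F_t]\le\psi(D_t,\sigma(y_t))+c_\eta v_t/\sqrt n.$$
Summing and using (12), we obtain $\mathbb E|D_t|\le\sqrt{2/\pi}\,\sigma(\alpha)+c_\eta/\sqrt n$ for all $t$. Insert this into (13), let $n\to\infty$, and then let $\eta\to0$. This gives
$$\limsup_{n\to\infty}\ \sup_\gamma\sqrt n\,B_n(\alpha,\gamma)\le\sqrt{\frac{1-\alpha}{2\pi\alpha}}.$$
By the central limit theorem and uniform integrability, $\sqrt n\,b_n(\alpha)$ tends to the same value. Since $B_n\ge b_n$, (6) follows. □

## Appendix C: Proof of the Upper Bound in Theorem 2

Fix $n\ge4$, $R\ge\ell$ and $\eta\in(0,1)$. Put
$$K=2(R+1)e^{R+1},\qquad U(x,r)=\big(W_\infty(x,r)-Hr/R\big)^+.$$
Note that $U(x,r)=0$ for $r\ge R$. The following lemma shows that the single charge $Hr/R$ pays for bounding the densities at all future steps.

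**Lemma 3.** *Fix $(x,a)$ and $r\in[0,R]$, and write $P=P(\cdot|x,a)$. There are $w:\mathcal X\to[0,K]$ and $\rho:\mathcal X\to[0,R]$ such that $q=wP$ is a law, $(q,\rho)$ is feasible for $(P,r)$, and*
$$U(x,r)\le C(x,a)+\gamma\,q(U(\cdot,\rho)).$$

*Proof.* Choose a feasible $(q_0,\rho_0)$ with
$$W_\infty(x,r)\le C(x,a)+\gamma\,q_0(W_\infty(\cdot,\rho_0))+r/R.$$
For $r=0$ this holds with $(P,0)$, which is then the only feasible pair on the support of $P$. On the support of $q_0$, define
$$\xi=q_0/P,\qquad m=\ln\xi+\rho_0,\qquad m'=m+1/\xi-1.$$
Then $m'\ge\max\{\rho_0,m-1\}$ and $q_0(m')\le q_0(m)\le r$. Using $H=1+\gamma H$, we get
$$W_\infty(x,r)-Hr/R\le C(x,a)+\gamma\,q_0\big(W_\infty(\cdot,\rho_0)-Hm'/R\big).\tag{14}$$

Let $E=\{m\le R+1\}$ and $p=q_0(E)$. The negative part of $m$ has $q_0$-mean at most $\max_{u>0}u\ln(1/u)=1/e$. Hence $(1-p)(R+1)-1/e\le r\le R$, which gives $p\ge1/(2(R+1))$. Set $w=\xi\mathbf 1_E/p$ and $\rho=\min\{\rho_0,R\}$. Then $q=q_0(\cdot|E)$ and $w\le K$.

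The integrand in (14) is nonpositive outside $E$, and at most $U(\cdot,\rho)$ on $E$. Since $U$ and $C$ are nonnegative, the value inequality follows.

Finally, $m\ge r+1$ outside $E$. Thus $p\,q(m)+(1-p)(r+1)\le r$, and
$$D_{KL}(q\|P)+q(\rho)\le q(m)-\ln p\le r-\frac{1-p}p-\ln p\le r.\qquad□$$

**Step 1: an adversary for the batch operator.** Split the budget into a working part $r_0=(1-\eta)\ell$ and a reserve $s_0=\eta\ell$. At time $t$, choose a minimizing action $a_t$ in $\mathbf S_n[W_n](x_t,r_t+s_t^+)$. Define $C_t$, $P_t$ and $\mathcal F_t$ as in Appendix B. Take $(w_t,q_t,\rho_t)$ from Lemma 3 at $(x_t,a_t,r_t)$, and put
$$k_t=D_{KL}(q_t\|P_t),\qquad g_t=\ln w_t+\rho_t-k_t-q_t(\rho_t),$$
with $g_t=0$ where $w_t=0$. Then $q_t(g_t)=0$.

Draw a batch $\nu_t$ and let $\bar w_t=\nu_t(w_t)$. If $\bar w_t>0$, set
$$\hat q_t=\frac{w_t\nu_t}{\bar w_t},\qquad s_{t+1}=s_t+\ln\bar w_t-\hat q_t(g_t).$$
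Otherwise set $\hat q_t=\nu_t$ and $s_{t+1}=-\infty$. Draw $x_{t+1}\sim\hat q_t$ and set $r_{t+1}=\rho_t(x_{t+1})$. Let $\mathbb P$ be the law of this process, and let $A_t=\{s_0,\dots,s_t\ge0\}$.

The reserve $s_{t+1}$ is determined before $x_{t+1}$ is drawn. On $A_{t+1}$, the pair $(\hat q_t,\rho_t+s_{t+1})$ is feasible for $(\nu_t,r_t+s_t)$, because
$$D_{KL}(\hat q_t\|\nu_t)+\hat q_t(\rho_t)+s_{t+1}=k_t+q_t(\rho_t)+s_t\le r_t+s_t.$$
For all other batches the supremum in (4) is at least $0$. Iterating the fixed-point equation gives
$$W_n(x_0,\ell)\ge\sum_t\gamma^t\,\mathbb E_{\mathbb P}[C_t\mathbf 1_{A_t}].\tag{15}$$

**Step 2: a change of measure.** Define $\mathbb Q$ by the same rules, except that batch $t$ has density $\bar w_t$ with respect to $P_t^{\otimes n}$. On $\mathcal F_t$ we have $d\mathbb Q/d\mathbb P=\prod_{j<t}\bar w_j$.

A step under $\mathbb Q$ can also be generated as follows. Choose a uniform index $J$, draw $X_J\sim q_t$, draw the other $X_i$ independently from $P_t$, and set $x_{t+1}=X_J$. Indeed, both descriptions give the batch and the selected index the probability $n^{-1}w_t(X_J)\prod_iP_t(X_i)$.

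In particular, under $\mathbb Q$ the state $x_{t+1}$ has law $q_t$ given $\mathcal F_t$. Lemma 3 and concavity of $W_\infty$ now give
$$\sum_t\gamma^t\,\mathbb E_{\mathbb Q}C_t\ge U(x_0,r_0)\ge W_\infty(x_0,\ell)-\eta H-H\ell/R.\tag{16}$$
Feasibility gives $\mathbb E_{\mathbb Q}[r_{t+1}|\mathcal F_t]\le r_t-k_t$. Hence $\sum_t\mathbb E_{\mathbb Q}k_t\le\ell$.

Let $h(u)=u\ln u-u+1$, so that $P_t(h(w_t))=k_t$. On $[0,K]$,
$$(u-1)^2\le2Kh(u),\qquad u\ln^2u\le2(1+\ln K)h(u).$$
Both inequalities follow by comparing second derivatives, since all the functions involved vanish to first order at $u=1$.

The conditional divergence between the two laws of batch $t$ is
$$\mathbb E_{\mathbb P}[\bar w_t\ln\bar w_t|\mathcal F_t]\le\mathrm{Var}_{P_t}(w_t)/n\le2Kk_t/n.$$
By the chain rule and Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ on every $\mathcal F_t$ is at most
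$$\tau=\sqrt{K\ell/n}.$$

**Step 3: the reserve rarely runs out.** If $A_t$ fails, then for some $i\le t$ either $\sum_{j<i}\ln\bar w_j<-\eta\ell/2$ or $\sum_{j<i}\hat q_j(g_j)>\eta\ell/2$. Call these events $E_1$ and $E_2$.

Splitting $E_1$ according to the first such $i$ gives $\mathbb P(E_1)\ge e^{\eta\ell/2}\mathbb Q(E_1)$. Since $\mathbb P(E_1)-\mathbb Q(E_1)\le\tau$,
$$\mathbb Q(E_1)\le\frac{2\tau}{\eta\ell}.$$

Under $\mathbb Q$, the quantity $\hat q_t(g_t)$ is the conditional mean of $g_t(X_J)$ given $\mathcal F_t$ and the batch. It is therefore a martingale difference. To bound its variance, condition on $\mathcal F_t$ and consider two cases. First, since $P_t(w_tg_t)=0$,
$$\mathbb E_{\mathbb Q}\big[\hat q_t(g_t)^2;\bar w_t\ge\tfrac12\big]=\mathbb E_{\mathbb P}\Big[\frac{\nu_t(w_tg_t)^2}{\bar w_t};\bar w_t\ge\tfrac12\Big]\le\frac{2K}n\,q_t(g_t^2).$$
Second, $\bar w_t<1/2$ implies $\sum_{i\ne J}w_t(X_i)<n/2$. This sum is independent of $X_J$, has mean $n-1$, and has variance at most $nK$. For $n\ge4$, Jensen's and Chebyshev's inequalities give
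$$\mathbb E_{\mathbb Q}\big[\hat q_t(g_t)^2;\bar w_t<\tfrac12\big]\le\mathbb E_{\mathbb Q}\big[g_t(X_J)^2;\bar w_t<\tfrac12\big]\le\frac{16K}n\,q_t(g_t^2).$$

It remains to sum $q_t(g_t^2)\le2q_t(\ln^2w_t)+2\mathrm{Var}_{q_t}(\rho_t)$ over time. By Step 2, $q_t(\ln^2w_t)\le2(1+\ln K)k_t$. Put $\Phi(r)=2Rr-r^2$, which is nonnegative on $[0,R]$. Since $q_t(\rho_t)\le r_t\le R$,
$$\mathrm{Var}_{q_t}(\rho_t)\le q_t(\rho_t^2)-r_t^2+2R\big(r_t-q_t(\rho_t)\big)=\Phi(r_t)-q_t(\Phi\circ\rho_t).$$
The expectations telescope to at most $2R\ell$. Hence
$$\sum_t\mathbb E_{\mathbb Q}\,q_t(g_t^2)\le4\ell(1+R+\ln K).$$
Kolmogorov's maximal inequality for martingales yields
$$\mathbb Q(E_2)\le\frac4{\eta^2\ell^2}\cdot\frac{18K}n\cdot4\ell(1+R+\ln K).$$

**Step 4: conclusion.** For every $t$,
$$\mathbb E_{\mathbb Q}C_t-\mathbb E_{\mathbb P}[C_t\mathbf 1_{A_t}]\le\tau+\mathbb Q(E_1)+\mathbb Q(E_2).$$
Combining this with (15) and (16) gives
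$$\frac{W_\infty(x_0,\ell)-W_n(x_0,\ell)}H\le\frac\ell R+\eta+\Big(1+\frac2{\eta\ell}\Big)\sqrt{\frac{K\ell}n}+\frac{288K(1+R+\ln K)}{n\eta^2\ell}.\tag{17}$$
The right side depends on neither the MDP nor $\gamma$. For large $n$, choose $R=\ln n-10\ln\ln n$ and $\eta=1/\ln^2n$. Then $K=O(n/\ln^9n)$, so the last three terms are $O(1/\ln^2n)$. The first term is $\ell/\ln n+O(\ln\ln n/\ln^2n)$. □

## Appendix D: Proof of the Upper Bound in Theorem 3

We first show that $J_n\le J^*$. Let $\bar v^\beta$ solve (8) for $n=\infty$. Concavity of the logarithm and monotonicity give $v^\beta\le\bar v^\beta$. Under any policy,
$$\exp\Big(\beta\sum_{j<t}\gamma^jC(x_j,a_j)+\beta\gamma^t\bar v_t^\beta(x_t)\Big)$$
is a bounded submartingale that converges to $e^{\beta Z}$. Thus $v_0^\beta(x_0)\le\beta^{-1}\ln\mathbb Ee^{\beta Z}$ for every policy and every $\beta$. By (1), $J_n\le J^*$.

Now fix $\beta$ as in the theorem. The policy $\mu=\mu^\beta$ defines a one-action MDP on the countable set of pairs $(t,x)$. Let $W_n^\mu$ be the fixed point of (4) for this MDP. We claim that
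$$W_n^\mu((t,x),r)\le v_t^\beta(x)+\frac r{\beta\gamma^t}.\tag{18}$$
For any $(q,\rho)$ feasible for $(\nu,r)$, the Gibbs inequality $q(F)-D_{KL}(q\|\nu)\le\ln\nu(e^F)$ gives
$$\gamma\,q\Big(v_{t+1}^\beta+\frac\rho{\beta\gamma^{t+1}}\Big)\le\gamma\,q(v_{t+1}^\beta)+\frac{r-D_{KL}(q\|\nu)}{\beta\gamma^t}\le\frac{r+\ln\nu\big(e^{\beta\gamma^{t+1}v_{t+1}^\beta}\big)}{\beta\gamma^t}.$$
Since $\mu$ attains the minimum in (8), the operator $\mathbf S_n$ of this MDP preserves the upper bound in (18). Iterating from the zero function proves the claim.

Finally, apply Lemma 1, Theorem 2 and (18), in that order:
$$\begin{aligned}\mathrm{EVaR}_\alpha(Z\mid x_0,\mu)=W_\infty^\mu((0,x_0),\ell)&\le W_n^\mu((0,x_0),\ell)+H\Big(\frac\ell{\ln n}+\varepsilon_n\Big)\\&\le v_0^\beta(x_0)+\frac\ell\beta+H\Big(\frac\ell{\ln n}+\varepsilon_n\Big).\end{aligned}$$
The first two terms on the last line sum to at most $J_n+\zeta\le J^*+\zeta$. This proves (9). □
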